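\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\JN}{J^{\mathrm{Nash}}}

\begin{document}

\title{The Price of Anarchy of a Mobility Game: Counterexamples and Short Proofs of Corrected Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the main efficiency theorem for the mobility game of Chremos and Malikopoulos. It asserts that the Price of Anarchy is at most $2+5B/I$, where $I$ is the number of travelers and $B$ is the sum of the squared hub budgets. The theorem is false as stated, so it has no proof at full strength. We prove in a few lines that it holds whenever the welfare per traveler at the worst Nash equilibrium is negative or at least $1/5$, and we give a counterexample for every value strictly between $0$ and $1/5$. Since negative welfare makes the bound uninformative, we then turn to the ratio of social costs. If each traveler counts as one vehicle, service rates do not depend on the travel mode, and the optimal cost is at least $I$, a short argument bounds this ratio by $5/2+5B/I$. The constant $5/2$ cannot be lowered. Finally, for shared vehicles with positive traffic weights and mode-dependent rates, the same argument gives this bound multiplied by an explicit factor.
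\end{abstract}

\section{INTRODUCTION}

\subsection{Motivation}

\IEEEPARstart{T}{ravelers} who share roads and transport hubs delay one another, and prices are a natural way to influence their choices. Chremos and Malikopoulos \cite{CM} model this situation as a \emph{mobility game}. Each of $I$ travelers selects a route, a hub, and a payment, and each hub $v$ redistributes a budget $b(v)$ by a quadratic rule. Their main efficiency result \cite[Theorem 2]{CM} concerns the Price of Anarchy (PoA), defined as the optimal welfare divided by the welfare of the worst Nash equilibrium (NE). It reads
\begin{equation}\label{eq:claim}
\PoA\le 2+\frac{5B}{I},\qquad B=\sum_{v}b(v)^2 .
\end{equation}
The argument offered for it occupies three appendices and passes through several inequalities with square roots.

We ask the following question: \emph{Is there a short proof of \eqref{eq:claim}?} The answer is that \eqref{eq:claim} needs an additional hypothesis, and that under this hypothesis it follows by completing one square.

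\subsection{Literature Review}

For atomic congestion games with affine latencies, the worst ratio of equilibrium cost to optimal cost is $5/2$ \cite{CK,AAE}. The proof in \cite{CK} rests on an inequality between two integers and is a basic example of the smoothness method \cite{Rough}. Correa et al.\ \cite{CJKU} showed that the ratio $(5I-2)/(2I+1)$ occurs even in networks with a single origin and destination. Congestion games in which players also choose a demand, as our travelers choose a payment, are studied in \cite{HK}.

The closest predecessor of \cite{CM} is the electric-vehicle game of Etesami et al.\ \cite{ESMP}. It has the same pricing rule, but signed demands and a logarithmic penalty. Assuming that every player incurs at least one unit of cost, they bound the cost ratio by $3+12b_{\max}^2+4.5B/I$, where $b_{\max}$ is the largest battery capacity and ground loads take the place of budgets. They remark that smoothness does not apply immediately to their model. The proof of \eqref{eq:claim} in \cite{CM} has the same outline as theirs. We know of no earlier simplification or correction of it. Our statements refer to the preprint \cite{CM}, and we make no claim about the later journal article \cite{CMplos}.

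Besides the inequality of \cite{CK} and the network of \cite{CJKU}, we borrow three ideas. Testing an equilibrium against a scaled-down action is familiar from auctions, where a bidder deviates to half of their value \cite{GSP}. First-order conditions are used to bound the PoA in \cite{RS}. The sensitivity of the PoA to additive shifts, which drives our first counterexample, is well known; see \cite{SNB,PGLM} for recent discussions.

\subsection{Contribution of this Paper}

We do not prove \eqref{eq:claim} without restrictions, because it is false. We establish the following instead:
\begin{enumerate}
\item a proof of \eqref{eq:claim} in a few lines, for every mobility game whose worst NE has welfare outside $[0,I/5)$ (Theorem \ref{thm:welfare});
\item for every $\gamma\in(0,1/5)$, a counterexample with equilibrium welfare $\gamma I$, so that the excluded range cannot be reduced (Theorem \ref{thm:false});
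\item the bound $5/2+5B/I$ on the cost ratio of homogeneous games (Definition \ref{def:hom}) with optimal cost at least $I$, and its extension, with an explicit factor, to positive traffic weights and mode-dependent rates (Theorem \ref{thm:cost} and Corollary \ref{cor:cost}); and
\item examples showing that $5/2$ cannot be lowered, so that \eqref{eq:claim} also fails for the cost ratio (Theorem \ref{thm:sharp}).
\end{enumerate}
All proofs are self-contained.

\subsection{Organization of the Paper}

Section \ref{sec:model} recalls the game. Section \ref{sec:analysis} states and discusses the results, whose proofs are in the appendices. Section \ref{sec:examples} works through concrete instances, and Section \ref{sec:conclusion} lists what remains open.

\section{MODELING FRAMEWORK}\label{sec:model}

The model is that of \cite[Section II]{CM}. A set $\mathcal I$ of $I\ge2$ travelers moves from $o$ to $d$ in a finite directed multigraph $(\mathcal V,\mathcal E)$, whose nodes are hubs and whose edges are roads. The set of routes is $\mathcal P$. Traveler $i$ has a travel mode $h_i$, a wallet $\theta_i\in[0,\bar\theta_i]$ with $\bar\theta_i>0$, and a parameter $\eta_i\in(0,1)$. Hub $v$ has a budget $b(v)\in\mathbb R$, written $\sum_h b(v,h)$ in \cite[Theorem 2]{CM}, and service rates $\sigma(v,h)>0$.

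\begin{definition}
An \emph{action} of traveler $i$ is a triple $a_i=(\rho_i,v_i,\pi_i)\in\mathcal P\times\mathcal V\times[0,\bar\theta_i]$ consisting of a route, a hub, and a payment. In a profile $a$, we let $n_e$ and $n_v$ count the travelers who use road $e$ and who stop at hub $v$. We let $x_v$ be the total payment at $v$.
\end{definition}

The range of $\pi_i$ comes from \cite[Definition 4]{CM}. All of our proofs remain valid if $v_i$ is required to lie on $\rho_i$.

The traffic $J_e$ on road $e$ is the number of occupied vehicles on it, where a vehicle of mode $h$ is counted with weight $\omega_h\in[0,1]$. Modes and vehicles are not part of an action. We therefore treat the modes as fixed, and allow any seating rule that depends only on the chosen routes and hubs.

\begin{definition}
The \emph{rebate}, \emph{disincentive}, and \emph{delay} of traveler $i$ are
\begin{align}
\tau_i(a)&=\big(b(v_i)-x_{v_i}+\pi_i\big)^2-\big(b(v_i)-x_{v_i}\big)^2\notag\\
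&=2\pi_i\big(b(v_i)-x_{v_i}\big)+\pi_i^2,\label{eq:tau}\\
g_i(\pi_i)&=\frac{\bar\theta_i}{\theta_i+\eta_i\pi_i},\label{eq:g}\\
\delta_i(a)&=\sum_{e\in\rho_i}(\xi_1J_e+\xi_2)+\frac{n_{v_i}}{\sigma(v_i,h_i)},
\end{align}
where $\xi_1>0$ and $\xi_2\ge0$. The \emph{mobility game} $\mathcal M$ has utilities $u_i=\tau_i-g_i-\delta_i$. We call $-u_i$ the \emph{cost} of traveler $i$.
\end{definition}

As in \cite{CM}, the factors that convert time to money are absorbed into $\xi_1$, $\xi_2$, and $\sigma$. If $\theta_i=0$, we set $g_i(0)=+\infty$. A NE is a pure profile in which no traveler can lower their own cost by acting alone. Costs at a NE are finite, since a positive payment is always available.

\begin{definition}
Let $T(a)$, $G(a)$, and $D(a)$ be the sums of $\tau_i$, $g_i$, and $\delta_i$ over all travelers. The \emph{welfare} is $J=T-G-D$ and the \emph{social cost} is $C=-J$. Let $J^*$ be the supremum of $J$ over all profiles, let $C^*=-J^*$, and let $\JN$ be the infimum of $J$ over all NE. For a game that has a NE, we put
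\begin{equation}
\PoA=\frac{J^*}{\JN},\qquad
\PoA_C=\sup_{a\text{ a NE}}\frac{C(a)}{C^*},
\end{equation}
provided that $\JN\neq0$ and $C^*>0$, respectively.
\end{definition}

The first ratio is the one in \cite[Definition 15]{CM} and in \eqref{eq:claim}. The second is the one used in \cite{CK,ESMP}.

\begin{definition}\label{def:hom}
The game is \emph{homogeneous} if $J_e=n_e$ on every road and $\sigma(v,h)=\sigma(v)$ does not depend on $h$. More generally, it has \emph{spread} $\kappa\ge1$ if there are functions $\ell_r(n)=\alpha_rn+\beta_r$, $r\in\mathcal E\cup\mathcal V$, with $\alpha_r,\beta_r\ge0$, such that for all $i$ and $a$,
\begin{equation}\label{eq:spread}
\sum_{r\in\rho_i\cup\{v_i\}}\ell_r(n_r)\le\delta_i(a)\le\kappa\sum_{r\in\rho_i\cup\{v_i\}}\ell_r(n_r).
\end{equation}
\end{definition}

\begin{remark}\label{rem:spread}
A homogeneous game has spread $1$, and every game with positive weights $\omega_h$ has a finite spread. Indeed, let $\underline\omega$ be the least ratio of a vehicle's weight to its capacity, so that $\underline\omega\,n_e\le J_e\le n_e$. Take $\ell_e(n)=\xi_1\underline\omega\,n+\xi_2$ and $\ell_v(n)=n/\max_h\sigma(v,h)$. Then \eqref{eq:spread} holds with
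\[
\kappa=\max\Big\{\frac1{\underline\omega},\ \max_{v,h,h'}\frac{\sigma(v,h)}{\sigma(v,h')}\Big\}.
\]
\end{remark}

\section{ANALYSIS AND PROPERTIES}\label{sec:analysis}

Both of our upper bounds start from one observation. Payments are nonnegative, so the squares of the payments at hub $v$ add up to at most $x_v^2$. Summing \eqref{eq:tau} gives, for every profile,
\begin{equation}\label{eq:T}
T(a)\le\sum_v\big(2b(v)x_v-x_v^2\big)=B-\sum_v\big(x_v-b(v)\big)^2 .
\end{equation}

\subsection{Existence of a Nash Equilibrium}

For completeness, we first record the homogeneous case of \cite[Theorem 1]{CM}. The potential is that of \cite{ESMP}, which extends Rosenthal's \cite{Ros}.

\begin{theorem}\label{thm:exist}
Every homogeneous mobility game has a NE.
\end{theorem}

\begin{proof}
The argument is in Appendix \ref{app:exist}.
\end{proof}

\subsection{Price of Anarchy Analysis}

The next two results determine for which values of $\JN/I$ the bound \eqref{eq:claim} is guaranteed. The first does not need homogeneity.

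\begin{theorem}\label{thm:welfare}
In every mobility game, $J(a)<B-I/2$ for all profiles $a$. If a NE exists and $\JN\notin[0,I/5)$, then
\[
\PoA\le\max\{1,\,5B/I\}\le2+5B/I .
\]
The condition on $\JN$ holds automatically when $I\ge2B$.
\end{theorem}

\begin{proof}
The argument is in Appendix \ref{app:welfare}.
\end{proof}

\begin{theorem}\label{thm:false}
For every $I\ge2$ and $\gamma\in(0,1/5)$, there is a homogeneous game on three nodes with a unique NE such that $\JN=\gamma I$, $4I^2-\frac12\le B\le4I^2$, and
\[
\PoA>\frac1\gamma\Big(\frac BI-5\Big).
\]
Thus \eqref{eq:claim} fails for each $I$ when $\gamma$ is small enough, and for each $\gamma$ when $I$ is large enough.
\end{theorem}

\begin{proof}
The construction is in Appendix \ref{app:false}.
\end{proof}

\begin{remark}
Two steps in \cite[Appendix D]{CM} are unjustified. The first step writes the equilibrium inequality for utilities in the direction that is valid for costs. The last step divides by the equilibrium welfare and then puts $I$ in its place. The corresponding division in \cite{ESMP} is supported by the unit-cost assumption. If we grant the analogous assumption $\JN\ge I$, then \eqref{eq:claim} is a special case of Theorem \ref{thm:welfare}.
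\end{remark}

Theorem \ref{thm:welfare} also exposes a weakness of the welfare ratio. With fixed budgets and many travelers, every profile has negative welfare. The ratio is then at most $1$, however poor the equilibria are. An efficiency guarantee for large populations must therefore bound its reciprocal, which is $\PoA_C$.

\subsection{Social Cost Analysis}

Our guarantee for costs is additive and needs no assumption on their sign.

\begin{theorem}\label{thm:cost}
Let $\mathcal M$ have spread $\kappa$. Then every NE $a$ and every profile $a^*$ satisfy
\[
C(a)\le\kappa^2\Big(\frac52\,C(a^*)+5B\Big).
\]
\end{theorem}

\begin{proof}
The argument is in Appendices \ref{app:delay}--\ref{app:cost}.
\end{proof}

\begin{corollary}\label{cor:cost}
A homogeneous game with $C^*\ge I$ satisfies
\begin{equation}\label{eq:corrected}
\PoA_C\le\frac52+\frac{5B}{I}.
\end{equation}
A homogeneous game with $I>2B$ satisfies $C^*>0$ and $\PoA_C\le\frac52+\frac{10B}{I-2B}$. For a game of spread $\kappa$ that has a NE, both statements hold with the bounds multiplied by $\kappa^2$.
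\end{corollary}

\begin{proof}
Take the infimum over $a^*$ in Theorem \ref{thm:cost} and divide by $C^*$. For the second statement, use $C^*\ge I/2-B$ from Theorem \ref{thm:welfare}.
\end{proof}

The idea behind Theorem \ref{thm:cost} is to let each traveler try their optimal route and hub with only \emph{three fifths} of their optimal payment. This increases the disincentive by a factor of at most $5/3$, which the usual estimate for delays loses anyway. In return, the quadratic charge becomes small enough to be absorbed by completing squares. No step uses the size of the wallets, so the bound has no counterpart of the term $12b_{\max}^2$ in \cite{ESMP}.

The right-hand side of \eqref{eq:corrected} exceeds that of \eqref{eq:claim} by $1/2$. This change is unavoidable.

\begin{theorem}\label{thm:sharp}
For all integers $I\ge2$ and $M\ge1$, there is a homogeneous game with $B=0$ and $C^*\ge I$ such that
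\begin{equation}\label{eq:lower}
\PoA_C\ge\frac{(5I-2)M}{(2I+1)M+I+2}.
\end{equation}
Hence $5/2$ cannot be replaced in \eqref{eq:corrected} by a smaller constant, even for large $I$.
\end{theorem}

\begin{proof}
The construction is in Appendix \ref{app:sharp}.
\end{proof}

\section{EXAMPLES}\label{sec:examples}

\subsection{PoA in Terms of Welfare}

Take $I=2$ and $\gamma=1/25$ in Appendix \ref{app:false}. The only nonzero budget is $3.96$, and each traveler who stops at that hub with the other has delay $3$. At the unique NE both pay $2$, and each has utility $3.84-0.8-3=0.04$. If instead one pays $3.96$ and the other pays nothing, the welfare exceeds $3.96^2-2-6>7.68$. So $\PoA>96$, whereas \eqref{eq:claim} asserts $\PoA\le41.204$.

\subsection{PoA in Terms of Cost}

For $I=5$ and $M=15$, Theorem \ref{thm:sharp} gives $\PoA_C\ge345/172>2$ with all budgets zero. Two further examples explain the hypotheses of Corollary \ref{cor:cost}.

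First, some lower bound on $C^*$ is needed. In the two-traveler game above, raising $\xi_2$ adds the same constant to every cost. The NE and its positive gap to the optimum do not change, while $C^*$ can be made positive and arbitrarily small. Then $\PoA_C$ is arbitrarily large.

Second, some dependence on $\kappa$ is needed. Take a single road, the two hubs $o$ and $d$ with zero budgets, and an even $I$. At both hubs, the service rate is $1/\kappa$ for the mode of traveler $1$ and is $1$ for the mode of everyone else. Let $\eta_i=1/2$ and $\theta_i=\bar\theta_i=s=1/(3\sqrt I)$. Then $-g_i'\ge2/(9s)=2Is\ge2x_v$, so paying $s$ is always optimal. An even split between the hubs with these payments is thus a NE, and it costs at least $\kappa I/2$. Leaving traveler $1$ alone at one hub costs $\kappa+O(1)$ as $\kappa\to\infty$. Therefore $\liminf_{\kappa\to\infty}\PoA_C\ge I/2$, although $B=0$ and $C^*\ge I$.

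\section{CONCLUDING REMARKS}\label{sec:conclusion}

We showed that \eqref{eq:claim} follows from a bound on the total rebate when $\JN\notin[0,I/5)$, and that it can fail at every value of $\JN/I$ in $(0,1/5)$. For homogeneous games with $C^*\ge I$, we bounded the cost ratio by $5/2+5B/I$, with the best possible leading constant. In such games, the qualitative conclusion of \cite{CM} survives: for fixed budgets, inefficiency stays bounded as the population grows.

\subsection{Limitations and Future Work}

We do not claim that the coefficient $5$ or the factor $\kappa^2$ in Theorem \ref{thm:cost} is optimal. For games that are not homogeneous, our upper bounds apply to whatever equilibria exist, and we have not addressed existence. We have also left aside the prospect-theoretic game of \cite{CM}. Finally, our proof uses nonnegative payments and the form of \eqref{eq:g}, so it does not cover the model of \cite{ESMP}.

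\appendices

\section{Proof of Theorem \ref{thm:exist}}\label{app:exist}

\begin{proof}
With $\ell_e(n)=\xi_1n+\xi_2$ and $\ell_v(n)=n/\sigma(v)$, let
\[
\Phi(a)=\sum_{r}\sum_{k=1}^{n_r}\ell_r(k)+\sum_ig_i(\pi_i)+\sum_v\big(x_v-b(v)\big)^2 .
\]
Then $\Phi(a)$ equals $-u_i(a)$ plus the same expression computed without traveler $i$, and the latter does not depend on $a_i$. The function $\Phi$ is lower semicontinuous on a compact set and is finite somewhere. So it has a minimizer of finite value, which is a NE.
\end{proof}

\section{Proof of Theorem \ref{thm:welfare}}\label{app:welfare}

\begin{proof}
We have $T\le B$ by \eqref{eq:T} and $D\ge0$. Also $g_i>1/2$, because $\theta_i+\eta_i\pi_i<2\bar\theta_i$. Hence $J<B-I/2$, and in particular $\JN<0$ when $I\ge2B$. If $\JN<0$, dividing $J^*\ge\JN$ by $\JN$ gives $\PoA\le1$. If $\JN\ge I/5$, then $\PoA\le B/\JN\le5B/I$.
\end{proof}

\section{Proof of Theorem \ref{thm:false}}\label{app:false}

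\begin{proof}
The network is the path $o\to w\to d$. Let $\theta_i=\bar\theta_i=2I$ and $\eta_i=1/2$, so that every traveler has the disincentive $g(\pi)=4I/(4I+\pi)\in(0,1]$. Put $\lambda=-g'(2)=I/(2I+1)^2\le1/(4I)$ and
\begin{align*}
b(w)&=2I-\lambda/2,& b(o)&=b(d)=0,\\
\sigma(w)&=I,& \sigma(o)&=\sigma(d)=1/2 .
\end{align*}
Then $4I^2-\frac12\le B\le4I^2$. Let $t=3-2\lambda-g(2)-\gamma$, which lies in $(0,3)$. Choose $\xi_1=t/(2I)$ and $\xi_2=0$, so that everyone spends time $t$ on the roads.

A traveler who stops at $o$ or $d$ waits at least $2$ and has $\tau_i\le0$, so their cost exceeds $t+2$. Stopping at $w$ and paying nothing costs at most $t+2$. So the NE are exactly the profiles in which everyone stops at $w$ and each payment is a best response there.

When everyone stops at $w$, the cost of traveler $i$ differs from
\[
\Psi(\pi)=\Big(\sum_k\pi_k-b(w)\Big)^2+\sum_kg(\pi_k)
\]
by a term that does not depend on $\pi_i$. The function $\Psi$ is differentiable and strictly convex on the box $[0,2I]^I$. A point that minimizes it in each coordinate satisfies the first-order conditions on the box, and is therefore its unique minimizer. At $(2,\dots,2)$ each partial derivative equals $2(2I-b(w))-\lambda=0$. Thus there is exactly one NE, in which everyone pays $2$. There $\tau_i=4-2\lambda$, and
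\[
u_i=4-2\lambda-g(2)-(t+1)=\gamma .
\]

Now keep everyone at $w$, let one traveler pay $b(w)$, and let the others pay nothing. Then $T=B$, $G\le I$, and $D=(t+1)I<4I$. Hence $J^*>B-5I$, and we divide by $\JN=\gamma I$. The last assertion follows because $B/I>5$, $B/I\to\infty$ as $I\to\infty$, and $1/\gamma>5$.
\end{proof}

\section{Proof of Lemma \ref{lem:delay}}\label{app:delay}

For $\kappa=1$, the following is the estimate of \cite{CK}.

\begin{lemma}\label{lem:delay}
If $\mathcal M$ has spread $\kappa$, then all profiles $a,a^*$ satisfy
\[
\sum_i\delta_i(a_i^*,a_{-i})\le\tfrac53\kappa^2D(a^*)+\tfrac13D(a).
\]
\end{lemma}

\begin{proof}
For every integer $n\ge0$ and every $s\in\{0\}\cup[1,\infty)$,
\begin{equation}\label{eq:CK}
3s(n+1)\le5s^2+n^2 .
\end{equation}
This is clear for $s=0$. For $n\ge3$, the left side is at most $4sn\le4s^2+n^2$. For $n\le2$ and $s=1+q$ with $q\ge0$, the right side minus the left is $(n-1)(n-2)+(7-3n)q+5q^2\ge0$.

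Let $n_r$ and $m_r$ be the numbers of users of $r$ in $a$ and $a^*$. By \eqref{eq:spread}, and by \eqref{eq:CK} with $s=\kappa m_r$,
\begin{multline*}
\sum_i\delta_i(a_i^*,a_{-i})\le\sum_r\kappa m_r\big(\alpha_r(n_r+1)+\beta_r\big)\\
\le\tfrac53\kappa^2\sum_rm_r\ell_r(m_r)+\tfrac13\sum_rn_r\ell_r(n_r).
\end{multline*}
By \eqref{eq:spread}, the last two sums are at most $D(a^*)$ and $D(a)$.
\end{proof}

\section{Proof of Lemma \ref{lem:pay}}\label{app:pay}

\begin{lemma}\label{lem:pay}
Let $a$ be a NE, $p_v=\max\{b(v),0\}$, and $z_v=\max\{x_v-p_v,0\}$. Then
\[
3\sum_vz_v^2\le G(a)-T(a)+B .
\]
\end{lemma}

\begin{proof}
Suppose that traveler $i$ pays $\pi_i>0$ at hub $v$. Paying less does not lower their cost, so $g_i'(\pi_i)+2(x_v-b(v))\le0$. Together with \eqref{eq:g}, this gives
\[
2\pi_i(x_v-p_v)\le-\pi_ig_i'(\pi_i)\le g_i(\pi_i).
\]
Since $g_i>0$, we obtain $g_i(\pi_i)\ge2\pi_iz_v$, which also holds when $\pi_i=0$. Summing, $G(a)\ge2\sum_vx_vz_v\ge2\sum_vz_v^2$. On the other hand, \eqref{eq:T} gives
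\[
-T(a)\ge\sum_v\big(x_v^2-2p_vx_v\big)\ge\sum_vz_v^2-B .
\]
Adding the two estimates proves the lemma.
\end{proof}

\section{Proof of Theorem \ref{thm:cost}}\label{app:cost}

\begin{proof}
We may assume that $C(a^*)$ is finite. Let $y_v$ be the total payment at $v$ in $a^*$, and let $x_v,p_v,z_v$ be as in Lemma \ref{lem:pay}. Consider the deviation of traveler $i$ from $a$ to $(\rho_i^*,v_i^*,\frac35\pi_i^*)$. Their delay becomes $\delta_i(a_i^*,a_{-i})$, and their disincentive is at most $\frac53g_i(\pi_i^*)$ by \eqref{eq:g}. The other travelers pay at most $x_v$ at $v=v_i^*$, so after the deviation
\[
-\tau_i\le\tfrac65\pi_i^*\big(x_v-b(v)\big)+\tfrac9{25}(\pi_i^*)^2 .
\]
None of these deviations is profitable. Summing over $i$ and applying Lemma \ref{lem:delay}, we get
\begin{equation}\label{eq:sum}
C(a)\le\tfrac53\big(\kappa^2D(a^*)+G(a^*)\big)+\tfrac13D(a)+\sum_vR_v,
\end{equation}
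where $R_v=\frac65y_v(x_v-b(v))+\frac9{25}y_v^2$.

Fix a hub and drop it from the notation. Expanding both sides verifies the identity
\begin{multline*}
\tfrac53(y^2-2by)+z^2+3p^2-R\\
=\big(z-\tfrac35y\big)^2+3\big(p-\tfrac59y\big)^2+\tfrac{14}{675}y^2\\
+\tfrac65y(z+p-x)+\tfrac{32}{15}y(p-b).
\end{multline*}
Every term on the right is nonnegative. We sum over the hubs, apply \eqref{eq:T} to $a^*$, and apply Lemma \ref{lem:pay} to $a$, which yields
\[
\sum_vR_v\le-\tfrac53T(a^*)+\tfrac13\big(G(a)-T(a)\big)+\tfrac{10}3B .
\]
Substituting this into \eqref{eq:sum} and subtracting $\frac13C(a)$ leaves
\[
\tfrac23C(a)\le\tfrac53\big(\kappa^2D(a^*)+G(a^*)-T(a^*)+2B\big).
\]
Finally, $G(a^*)-T(a^*)+2B\ge0$ by \eqref{eq:T}, so the right side is at most $\frac53\kappa^2\big(C(a^*)+2B\big)$.
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

The network is modeled on that of \cite{CJKU}. We adjust its lengths because here all roads must have the same strictly increasing latency.

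\begin{proof}
\emph{Network.} Let $\xi_1=1$ and $\xi_2=0$. Take $I$ internally disjoint paths from $o$ to $d$, called lanes and indexed modulo $I$. Each lane consists of consecutive sections $1,\dots,2I+1$. An odd section has $M$ roads and an even section has $M+1$. Call the sections $3,5,\dots,2I-1$ \emph{shared}. For each lane $l$ and each shared $j$, add one road, called a connector, from the end of section $j$ of lane $l$ to the start of section $j$ of lane $l+1$. Every path from $o$ to $d$ is a route.

\emph{Routes.} For $k=0,\dots,I-1$ in turn, traveler $i$ follows sections $2k+1$, $2k+2$, $2k+3$ of lane $i+k$, changing lanes by connectors. Every shared section then carries two travelers, and every other road carries one. Each traveler uses $2(I-1)$ shared sections and $I+2$ other sections, and so spends at least $(5I-2)M$ on the roads.

We check that no other route is faster for traveler $i$. Road $e$ would cost this traveler $n_e+1$, less one unit if it lies on their current route. Let $\Lambda$ be the sum of $n_e+1$ along a lane, which is the same for all lanes. Consider a route with $q$ connectors. It passes each section number once, and one shared section number again for each connector. So the sum of $n_e+1$ over its lane roads is $\Lambda+3Mq$. It uses at most $q+1$ lanes, and each lane contains exactly $3M+1$ roads of the current route. Each connector costs at least $1$. Its travel time is therefore at least
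\[
\Lambda+3Mq+q-(q+1)(3M+1)=\Lambda-3M-1 .
\]
The current route attains equality at every step.

\emph{Hubs and payments.} Let $b(v)=0$ and $\sigma(v)=1$ for all $v$. Let $\theta_i=\bar\theta_i=1$ and $\eta_i=1/2$ for all $i$. Let $\pi^\circ$ minimize $g_i(\pi)+\pi^2$ on $[0,1]$, with minimum value $\mu\in(0,1]$. In any profile, a traveler's cost apart from road time is at least $1+\mu$, with equality if they are alone at their hub and pay $\pi^\circ$. In particular, $C^*\ge I$. Let traveler $i$ stop at the end of section $1$ of lane $i$ and pay $\pi^\circ$. With the routes above, this minimizes both parts of each traveler's cost given the actions of the others, so it is a NE.

\emph{Comparison.} Keep these hubs and payments, but send traveler $i$ along lane $i$. Each traveler's cost is then $(2I+1)M+I+1+\mu\le(2I+1)M+I+2$, which proves \eqref{eq:lower}. Letting $M\to\infty$ and then $I\to\infty$ gives the last assertion.
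\end{proof}

\end{document}
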